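# Backward Scheduling for Min-Sum Data Migration and Open Shop

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data migration problem, the edges of a multigraph are transfers between storage devices. Each transfer has a length and a release time and must run without interruption, and a device takes part in one transfer at a time. The cost of a schedule is the weighted sum of the times at which the devices finish. Non-preemptive open shop scheduling with job release times, $O|r_j|\sum w_jC_j$, is a special case. Gandhi, Halldórsson, Kortsarz and Shachnai stated a ratio of 5.06 for both problems, which their corrigendum repaired and improved to 4.96. We give deterministic polynomial-time algorithms with ratio **4.45** for data migration and **4.1** for $O|r_j|\sum w_jC_j$, with any number of machines. The schedule is built backwards in time from a linear programming relaxation that contains both the usual single-machine inequalities and their time reversals.

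**Key Words and Phrases:** Approximation algorithms, data migration, open shop, weighted completion time, LP rounding.

## 1 Introduction

When a storage system changes its data layout, files have to be moved between devices, and each device offers reduced service until its last transfer is over. The transfers form a multigraph on the devices. Scheduling them means giving each edge a time interval of the prescribed length, so that adjacent edges receive disjoint intervals.

Coffman et al. [4] studied the makespan of such schedules and showed that greedy scheduling achieves ratio 2. We consider the weighted sum of the completion times of the vertices. For edges of unit length and no release times, Kim [9] obtained ratio 3. This was lowered to $(3+\sqrt5)/2$ by Mestre [11] and to 2.617 by Rohwedder and Schnaars [14]. If transfers may be preempted, Lindermayr, Liu and Megow [10] give ratio $2+\varepsilon$.

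Non-preemptive transfers of arbitrary length are harder to handle, since an unimportant long edge can block an urgent short one. Without release times, Kim [9] gave ratio 9, and Gandhi and Mestre [8] gave a combinatorial algorithm with ratio 5.83. Gandhi, Halldórsson, Kortsarz and Shachnai [6] allowed release times and made each edge wait before it starts. They stated a ratio of 5.06. After Sviridenko found a gap in the argument, they published a corrected analysis with ratio 4.96 [7]. Both [10] and [14] report this as the best known bound.

The open shop problem $O|r_j|\sum w_jC_j$ is the case of a bipartite graph of jobs and machines in which only the jobs carry weight. Queyranne and Sviridenko [13] approximated it within 5.83 for an arbitrary number of machines. The best published ratio known to us is again the 4.96 of [7].

**Our Contribution.** We obtain ratio 4.45 for data migration with arbitrary lengths and arbitrary edge release times. For open shop, where all operations of a job share one release time, we obtain 4.1. Both bounds hold vertex by vertex: each device, or each job, finishes within the stated factor of its LP completion time.

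The algorithm fixes these deadlines first and then places edges from the end of the schedule towards its beginning. The work lies in showing that no edge is pushed before its release time. This rests on two ideas.

First, a vertex holds back edges that are early in the LP solution, according to a threshold that depends on its remaining load. The time-reversed LP inequalities then show that only part of its load can lie late in the schedule. This limits how long the vertex can block a neighbor.

Second, we bound the idle time of a vertex from below in terms of both the amount of work it has done and the spread of the LP times of that work. The underlying property of the LP develops Lemma 3.1 of [6], which says that a large early load forces further edges to be late. Our version involves a single parameter, which can be carried through an induction over time.

We also use the classical observation that a greedy schedule delays an available edge only while one of its endpoints is busy [2, 4]. The general idea of balancing work against deliberate idle time appears in [3, 6].

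## 2 The Data Migration and Open Shop Problems

**Data Migration Problem.** The input is a loopless multigraph $G=(V,E)$ with vertex weights $w_v\ge0$. Each edge $e$ has an integer length $p_e\ge 0$ and an integer release time $r_e\ge0$. A schedule runs $e$ in an interval $(S_e,F_e]$ with $S_e\ge r_e$ and $F_e=S_e+p_e$. Edges with a common endpoint must get disjoint intervals. A vertex completes when its last edge does, and we minimize the weighted sum of these completion times.

We write $E(v)$ for the set of edges at $v$, $p(A)=\sum_{e\in A}p_e$, and $L_v=p(E(v))$.

**Open Shop Scheduling Problem.** Here $V$ consists of jobs and machines, and each operation is an edge between its job and its machine. Machines have weight zero. Each job $j$ has a release time $r_j$, and $r_e=r_j$ for all $e\in E(j)$.

We treat the problems together, using two sets of vertices $U$ and $W$.

- In data migration, $U=W=V$, and we put $r_u=0$ for every vertex $u$. The edges keep their own release times.
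- In open shop, $U$ is the set of jobs and $W$ is the set of machines.

In both problems every edge has an endpoint in $U$, and the neighbors of a vertex of $U$ lie in $W$.

As in [6], an edge of length zero is done at its release time and occupies neither endpoint. We delete such an edge $e$ and add the constraint $C_u\ge r_e$ to the relaxation below for its endpoints $u\in U$. From now on $p_e\ge1$.

## 3 A Linear Programming Relaxation

The variable $M_e$ stands for the midpoint of the interval of $e$, and $C_u$ for the completion time of $u$. The relaxation (LP) minimizes $\sum_{u\in U}w_uC_u$ subject to

$$M_e\ge r_e+p_e/2\qquad (e\in E),\tag{1}$$

$$\sum_{e\in A}p_eM_e\ge \tfrac12\,p(A)^2\qquad (v\in V,\ A\subseteq E(v)),\tag{2}$$

$$\sum_{e\in A}p_e(C_u-M_e)\ge\tfrac12\,p(A)^2\qquad (u\in U,\ A\subseteq E(u)),\tag{3}$$

$$C_u\ge r_u+L_u\qquad (u\in U).\tag{4}$$

Every schedule satisfies (1) and (4). For (2), number the edges of $A$ in the order in which they run. The $i$-th midpoint is at least $p_1+\dots+p_{i-1}+p_i/2$. Multiplying by $p_i$ and summing gives (2). The same argument with time measured backwards from $C_u$ gives (3).

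Constraints (2) are the inequalities of Wolsey and of Queyranne [12], written in terms of midpoints (cf. [5]). Time-reversed inequalities like (3) were used as cutting planes for job shops by Applegate and Cook [1]. Queyranne [12] shows that (2) can be separated in polynomial time. Applying his procedure to the numbers $C_u-M_e$ separates (3). Hence the ellipsoid method solves (LP) in polynomial time.

Fix an optimal solution $(M,C)$. From (1), and from (3) with $A=\{e\}$,

$$\max\{r_e,\tfrac12\}\le M_e\le C_u\qquad(u\in U,\ e\in E(u)).\tag{5}$$

### 3.1 A Property of the LP

A *load* at $v$ is a vector $q=(q_e)_{e\in E(v)}$ with $0\le q_e\le p_e$. Its *size* is $y=\sum_e q_e$. Constraints (2) and (3) extend to loads:

$$\sum_e q_eM_e\ge y^2/2,\qquad\text{and, if }v\in U,\qquad \sum_e q_eM_e\le C_vy-y^2/2.\tag{6}$$

Indeed, the slack in each inequality is a concave function of $q$, and it is non-negative at the corners of the box $0\le q\le p$.

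For a load of size $y>0$, let $\psi_q(\lambda)=\sum_e q_e\min\{M_e,\lambda\}$. This function is continuous and non-decreasing, and $\psi_q(0)=0$. By (6), there is a least $N>0$ with $\psi_q(N)=y^2/2$. We call
$$x=2N-y$$
the *spread* of $q$. For example, the spread is $0$ if all midpoints equal $y/2$. It is close to $y$ if the edges are short and their midpoints are those of a gap-free schedule of $[0,y]$.

The next lemma says that enlarging a load produces a load with large spread, unless the original midpoints were later than necessary.

**Lemma 3.1** *Let $q$ be a load of size $y>0$ and spread $x$, and suppose that $M_e\le K$ whenever $q_e>0$. Then $0\le x\le y$ and $x+y\le 2K$. Moreover, every load $q'\ge q$ at the same vertex, of size $y+\Delta$ with $\Delta>0$, has spread at least*
$$y-\frac{(y-x)(2K-x-y)}{\Delta}.$$

**Proof:** Since $\psi_q(N)\le Ny$, we have $N\ge y/2$. Since $\psi_q(K)\ge y^2/2$, we have $N\le K$. Let $m(\lambda)$ be the sum of $q_e$ over the edges with $M_e\le\lambda$. Applying (6) to this part of $q$ gives
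$$\psi_q(\lambda)\ge m(\lambda)^2/2+\lambda\,(y-m(\lambda)).$$
At $\lambda=y$ the right side is at least $y^2/2$, so $N\le y$. This proves the first claims.

At $\lambda=N$, writing $m=m(N)$, the same inequality gives $(y-m)(y+m)/2\ge N(y-m)$. Thus $m=y$ or $m\ge 2N-y$, and in either case $m\ge x$. It follows that
$$\sum_e q_eM_e\le\psi_q(N)+(y-m)(K-N)\le y^2/2+(y-x)(K-N).$$
If $N'$ is the value of $N$ for $q'$, then
$$(y+\Delta)^2/2=\psi_{q'}(N')\le y^2/2+(y-x)(K-N)+N'\Delta .$$
Rearranging gives $2N'-(y+\Delta)\ge y-2(y-x)(K-N)/\Delta$. Finally, $2(K-N)=2K-x-y$. ∎

## 4 Algorithm

The algorithm uses the target ratio $\rho$ and a threshold function
$$g(R,M)=\max_{i=1,2,3}\,(a_iR+b_iM),$$
with the constants in Table 1. The last three rows of the table are needed only in the analysis.

| | Data migration | Open shop |
|---|---|---|
| $\rho$ | $4.45$ | $4.1$ |
| $(a_1,b_1)$ | $(2.8,\ 2.7)$ | $(2.25,\ 2.32)$ |
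| $(a_2,b_2)$ | $(2,\ 3.3)$ | $(1.8,\ 2.88)$ |
| $(a_3,b_3)$ | $(1,\ 3.7)$ | $(1,\ 3.7)$ |
| $(\gamma,\eta,\delta)$ | $(0.45,\ 0.185,\ 0.5)$ | $(4/9,\ 4/9,\ 5/9)$ |
| $h(t)$ | $1-0.33\,(t-2.374)$ | $1-0.375\,(t-2.016)$ |
| $(t^-,t^+)$ | $(2.374,\ 3.674)$ | $(2.016,\ 3.6)$ |

*Table 1: Parameters*

Edges are placed one at a time, latest first. For each vertex $v$ we keep the total length $\mathit{rem}(v)$ of its unplaced edges and the earliest start time $\mathit{free}(v)$ of its placed edges. An endpoint $u\in U$ allows $e$ to finish no later than the deadline $\rho C_u$, and no later than the threshold $g(\mathit{rem}(u)-p_e/2,M_e)$. The threshold drops as $u$ places more of its work.

```
BACKWARD-SCHEDULE(G, U, ρ, g)
 1  compute an optimal solution (M, C) of (LP)
 2  for each v in V do
 3      rem(v) ← L_v ;  free(v) ← +∞
 4  while some edge is unplaced do
 5      for each unplaced edge e = {v, v'} do
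 6          latest(e) ← min{ free(v), free(v') }
 7          for each endpoint u of e that lies in U do
 8              latest(e) ← min{ latest(e), ρ·C_u, g(rem(u) − p_e/2, M_e) }
 9      choose an unplaced edge e with the largest latest(e)
10      F_e ← latest(e) ;  S_e ← F_e − p_e
11      for each endpoint v of e do
12          rem(v) ← rem(v) − p_e ;  free(v) ← S_e
13  return the intervals (S_e, F_e]
```

*Figure 1: The algorithm for both problems*

After line 1, the algorithm takes $O(|V|+|E|^2)$ arithmetic operations. Line 6 ensures that adjacent edges get disjoint intervals. The values $\mathit{latest}(e)$ never increase, so edges are placed in non-increasing order of $F_e$. Until we have shown that release times are respected, we regard the output as a schedule on the whole real line.

Let $R_v(t)$ be the amount of processing that $v$ does in $(-\infty,t]$ in this schedule. When $e$ is chosen, $\mathit{rem}(v)=R_v(F_e)$ for each endpoint $v$. Therefore

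$$F_e\le\rho C_u\quad\text{and}\quad F_e\le g\big(R_u(F_e)-p_e/2,\ M_e\big)\qquad(u\in U,\ e\in E(u)).\tag{7}$$

## 5 Analysis

The cost bound is immediate from (7), so our task is to prove $S_e\ge r_e$. Lemma 5.1 expresses the greediness of the algorithm. Lemma 5.2 limits the late work of a vertex, and Lemma 5.3 collects the required inequalities between the constants. Lemma 5.4 combines these to show that every vertex of $W$ has enough idle time.

| Symbol | Meaning |
|---|---|
| $M_e,\ C_u$ | LP midpoint of $e$ and LP completion time of $u$ |
| $(S_e,F_e]$ | interval that the algorithm gives to $e$ |
| $R_v(t)$ | processing done by $v$ up to time $t$ |
| $I_v(t)$ | $t-R_v(t)$, the idle time of $v$ (a priori possibly negative) |
| $x_v(t)$ | spread of the load processed by $v$ up to time $t$, when $R_v(t)>0$ |

*Table 2: Notation*

**Lemma 5.1** *Let $e$ be an edge and let $t_0\ge F_e$. We can name the endpoints of $e$ as $u\in U$ and $z\in W$, and choose $t_1\ge t_0$, so that*
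$$\text{(type 1)}\ \ t_1\ge\rho C_u\qquad\text{or}\qquad\text{(type 2)}\ \ t_1\ge g\big(R_u(t_1)-p_e/2,\ M_e\big),$$
*and so that, with $B=R_u(t_1)-R_u(t_0)$,*

$$I_z(t_1)\le I_z(t_0)+B,\tag{8}$$

$$I_u(t_0)\ge I_z(t_1)-R_u(t_1)+p_e.\tag{9}$$

*For either type, $t_1\ge3.7M_e$.*

**Proof:** Let $t_1$ be the least time, at or after $t_0$, at which one of the two conditions holds for some endpoint $u\in U$. It exists by continuity. Let $z$ be the other endpoint.

We claim that every $t\in(t_0,t_1)$ lies in the interval of an edge at $u$ or at $z$. Suppose not, and consider the iteration at whose start the placed edges are exactly those $f$ with $F_f\ge t$. The edge $e$ is still unplaced. Both of its endpoints $v$ have $\mathit{free}(v)\ge t$ and $\mathit{rem}(v)=R_v(t)$. By the minimality of $t_1$, we get $\mathit{latest}(e)\ge t$. So the next edge placed also finishes at time $t$ or later, a contradiction.

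Hence $t_1-t_0\le B+R_z(t_1)-R_z(t_0)$, which is (8). Inequality (9) follows from (8), because $I_u(t_0)=I_z(t_0)+R_z(t_0)-R_u(t_0)$ and $R_z(t_0)\ge p_e$.

The last claim follows from (5) for type 1. For type 2 it follows from $b_3=3.7$ and $R_u(t_1)\ge p_e$. ∎

**Lemma 5.2** *Let $u\in U$ have at least one edge, and let $t\le t^+C_u$. Then*
$$L_u-R_u(t)\le C_u\,h(t/C_u).$$

**Proof:** Since $g$ is homogeneous, we may scale time so that $C_u=1$. Put $B=L_u-R_u(t)$. By (4), $B\le1$. The function $h$ is positive for $t\le t^+$ and at least $1$ for $t\le t^-$. So we may assume $B>0$ and $t\in[t^-,t^+]$. Define
$$\theta=t+B-1,\qquad \mu_\theta(\ell)=\min_i\frac{\theta-(a_i-1)\ell}{b_i}.$$
The function $\mu_\theta$ is concave and non-increasing.

Let $q$ be the load that $u$ processes after $t$. It has size $B$. For an edge $f$ with $q_f>0$, put $\ell_f=R_u(F_f)+1-L_u$. The intervals $(\ell_f-q_f,\ell_f]$ partition $(1-B,1]$. Also
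$$F_f\ge t+R_u(F_f)-R_u(t)=\theta+\ell_f .$$
Together with (7) and $R_u(F_f)\le\ell_f$, this gives
$$\theta+\ell_f-p_f/2\le F_f\le g(\ell_f-p_f/2,\ M_f).$$
Solving for $M_f$, we get $M_f\ge\mu_\theta(\ell_f-p_f/2)\ge\mu_\theta(\ell_f-q_f/2)$. By concavity, $q_fM_f$ is at least the integral of $\mu_\theta$ over $(\ell_f-q_f,\ell_f]$. Summing over $f$ and applying the second inequality in (6) yields

$$\int_{1-B}^1\mu_\theta(\ell)\,d\ell\le B-B^2/2.\tag{10}$$

Equivalently, $H(t,B)\le1$, where
$$H(t,B)=\frac B2+\int_0^1\min_i\frac{t+B-1-(a_i-1)(1-\sigma B)}{b_i}\,d\sigma .$$
The function $H$ is jointly concave in $(t,B)$ and increasing in $B$. It therefore suffices to show that (10) fails at the two points $(t^-,h(t^-))$ and $(t^+,h(t^+))$. Then $H(t,h(t))>1$ throughout $[t^-,t^+]$, which forces $B<h(t)$.

As $\mu_\theta$ is concave, the trapezoid rule bounds its integral from below. The table gives the calculation for data migration (DM) and open shop (OS). Values of $\mu_\theta$ are rounded down.

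| | $(t,B)$ | Nodes $\ell$ | $\mu_\theta$ at the nodes | Integral $\ge$ | $B-B^2/2\le$ |
|---|---|---|---|---|---|
| DM | $(2.374,\ 1)$ | 0, .25, .44, 1 | .6416, .6416, .5859, .2125 | .5005 | .5000 |
| DM | $(3.674,\ .571)$ | .429, .6, 1 | .8533, .8015, .5351 | .4088 | .4080 |
| OS | $(2.016,\ 1)$ | 0, .55, .65, 1 | .5448, .5448, .5187, .3301 | .5013 | .5000 |
| OS | $(3.6,\ .406)$ | .594, .83, 1 | .8124, .8124, .7568 | .3251 | .3236 |

In every row (10) fails. ∎

**Lemma 5.3** *Let $0<s\le2$ and $0.64s\le y\le s$, and put*

$$\Phi=\frac{(\gamma-\eta)y+\eta s}{1-\gamma}.\tag{11}$$

*Let $\tau$ and $Z$ be given in one of two ways:*

- *(type 1) $\tau=\rho$ and $Z=\Phi+h(\Phi+y)$;*
- *(type 2) $\tau=g(B,1)$ and $Z=\Phi+B$, for some $B\ge0$.*

*Put $D=\tau-Z-y$ and $Q=y-(Z-\gamma\tau)/\eta$. Then*
$$Z\le\delta\tau,\qquad D\ge0,\qquad Q\ge0,\qquad DQ\ge(2y-s)(2-s).$$

**Proof:** We have $\Phi=(53y+37s)/110$ for data migration and $\Phi=0.8s$ for open shop.

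For type 1, this gives $Z=1.78342+0.67\Phi-0.33y$ and $Z=1.756+0.5s-0.375y$, respectively.

For type 2, the inequality $Z\le\delta\tau$ follows from $\tau\ge a_2B+b_2$, because $\delta a_2=1$ and $\delta b_2\ge2\gamma/(1-\gamma)\ge\Phi$. To bound $D$ we use $\tau-B\ge3.7$. To bound $Q$ we use
$$\gamma\tau-B\ge\max\{1.215+0.26B,\ 1.485-0.1B\}\ge1.41$$
for data migration, and $\tau-2.25B\ge2.32$ for open shop.

Fix $s$, and for type 2 fix $B$. Then $Z$, $D$ and $Q$ are affine in $y$. Let $P=DQ-(2y-s)(2-s)$.

For data migration with type 2, both $D$ and $Q$ decrease with $y$, so it is enough to check $y=s$. In the other three cases $D$ decreases and $Q$ increases with $y$. Then $P$ is concave in $y$, and it is enough to check $y=s$ and $y=0.64s$. Substituting $s=2-d$, with $0\le d<2$, gives the following bounds.

| Problem, type | $y$ | $Z\le$ | $D\ge$ | $Q\ge$ | $P\ge$ |
|---|---|---|---|---|---|
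| DM, 1 | $s$ | $2.2198-.2181d$ | $.23+1.218d$ | $.825+.178d$ | $.1897-.9543d+1.2168d^2$ |
| DM, 1 | $.64s$ | $2.225-.22d$ | $.94+.86d$ | $.07+.549d$ | $.06+.01d$ |
| DM, 2 | $s$ | $\delta\tau$ | $.06+1.8d$ | $.77+3.4d$ | $.046-.41d+7.12d^2$ |
| OS, 1 | $s$ | $2.006-.125d$ | $.094+1.125d$ | $1.58-.72d$ | $.148-.291d+.19d^2$ |
| OS, 1 | $.64s$ | $2.276-.26d$ | $.544+.9d$ | $.259-.055d$ | $.1408-.357d+.2305d^2$ |
| OS, 2 | $s$ | $\delta\tau$ | $.1+1.8d$ | $.72+.8d$ | $.072-.624d+2.44d^2$ |
| OS, 2 | $.64s$ | $\delta\tau$ | $.82+1.44d$ | $1.16d$ | $.39d$ |

The bounds on $D$ and $Q$ are non-negative on $[0,2]$. Each polynomial in the last column either has non-negative coefficients or is a quadratic with positive constant term and negative discriminant. Finally, $\delta\rho$ equals $2.225$ for data migration and exceeds $2.277$ for open shop, so $Z\le\delta\tau$ holds for type 1 as well. ∎

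**Lemma 5.4** *If $v\in W$ and $R_v(t)>0$, then*
$$I_v(t)\ge\min\{\gamma t+\eta\,x_v(t),\ \delta t\}.$$

**Proof:** Call $(v,t)$ *bad* if $v\in W$, $R_v(t)>0$, and the inequality fails. We first record some facts about an arbitrary bad pair. Write $y=R_v(t)$, $x=x_v(t)$ and $I=I_v(t)$. Let $e$ have the largest $M_e$ among the edges at $v$ with $S_e<t$.

Since $t=I+y$, badness means that
$$I<\frac{\gamma y+\eta x}{1-\gamma}\qquad\text{and}\qquad I<\frac{\delta y}{1-\delta}.$$
The two right-hand sides agree when $x=\xi y$, where $\xi=20/37$ for data migration and $\xi=9/16$ for open shop. Put $s=y+\min\{x,\xi y\}$, and define $\Phi$ by (11). Then $\Phi$ is the smaller right-hand side, so $I<\Phi$.

Since $\xi\le9/16$, Lemma 3.1 gives
$$0.64s\le y\le s\le x+y\le2M_e.$$
As $\eta\le\gamma$, it follows that

$$I<\Phi\le\frac{2\gamma M_e}{1-\gamma},\qquad t<\Phi+y\le\frac{2M_e}{1-\gamma}\le\min\{3.64,\ t^+\}\cdot M_e.\tag{12}$$

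Now suppose that bad pairs exist. By (12), their times have a finite supremum $t^*$. Choose a bad pair $(v,t)$ with $t>t^*-0.03$, and use the notation above.

Let $t_0=\max\{t,F_e\}$. If $t_0>t$, then $v$ processes $e$ throughout $(t,t_0]$. So in any case $I_v(t_0)=I$. Apply Lemma 5.1 to $e$ and $t_0$, obtaining $u$, $z$, $t_1$ and $B$. By (12) and (5),
$$t_1\ge3.7M_e>t+0.06M_e\ge t+0.03>t^*.$$
Thus no pair with time $t_1$ is bad. We distinguish two cases, according to which endpoint of $e$ is $v$.

*Case $v=z$.* Let $K=C_u$ for type 1 and $K=M_e$ for type 2. Then $K\ge M_e$. Scale time so that $K=1$, and let $\tau,Z,D,Q$ be as in Lemma 5.3 for the same type. We claim that
$$t_1\ge\tau\qquad\text{and}\qquad I+B<Z.$$

For type 1, the first inequality is immediate. By (12), Lemma 5.2 applies to $u$ and $t$, and gives $B\le L_u-R_u(t)\le h(I+y)$. The function $I\mapsto I+h(I+y)$ is strictly increasing, and $I<\Phi$. Hence $I+B<Z$.

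For type 2, the second inequality is immediate. The first holds because $R_u(t_0)\ge p_e$ implies $R_u(t_1)-p_e/2\ge B$.

By the claim and (8), $I_v(t_1)<Z$. Hence the additional work
$$\Delta=R_v(t_1)-y=t_1-I_v(t_1)-y$$
satisfies $\Delta>D\ge0$. Since $s\le x+y$, we have $0\le y-x\le2y-s$ and $0\le2-x-y\le2-s$. Lemmas 3.1 and 5.3 now give
$$x_v(t_1)\ge y-\frac{(2y-s)(2-s)}{\Delta}\ge y-\frac{DQ}{\Delta}\ge y-Q .$$
Consequently
$$\gamma t_1+\eta\,x_v(t_1)\ge\gamma\tau+\eta(y-Q)=Z\qquad\text{and}\qquad\delta t_1\ge\delta\tau\ge Z .$$
As $I_v(t_1)<Z$, the pair $(v,t_1)$ is bad, a contradiction.

*Case $v=u$.* Now $v\in U\cap W$, so the problem is data migration. Here $\delta=1/2$, so $I<y$. By (12), also $I<\frac{18}{11}M_e$.

The pair $(z,t_1)$ is not bad, and both $t_1$ and $R_z(t_1)$ are positive. Therefore $I_z(t_1)\ge\gamma t_1$. Put $R=R_v(t_1)$, so that $y\le R\le L_v\le C_v$. By (9),
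$$I\ge0.45\,t_1-R+p_e .$$
For type 1 this gives $I\ge2C_v-R\ge y$, a contradiction. For type 2 we use $t_1\ge2.8(R-p_e/2)+2.7M_e$ and obtain
$$I\ge0.26R+1.215M_e\ge0.26\,y+0.74\cdot\tfrac{18}{11}M_e>I,$$
again a contradiction. ∎

**Lemma 5.5** *Every edge $e$ satisfies $S_e\ge r_e$.*

**Proof:** Apply Lemma 5.1 with $t_0=F_e$. Since $t_1>0$ and $R_z(t_1)>0$, Lemma 5.4 gives $I_z(t_1)\ge\gamma t_1$. Using $R_u(F_e)\ge p_e$ and (9), we get
$$S_e\ge I_u(F_e)\ge\gamma t_1-R_u(t_1)+p_e .$$

For type 2, both parameter sets have $\gamma a_1\ge1$ and $\gamma b_1\ge1$. So the right side is at least $M_e\ge r_e$.

For type 1, the right side is at least $\gamma\rho C_u-L_u$. In data migration $\gamma\rho>2$, so this is at least $C_u\ge r_e$, by (4) and (5). In open shop $\gamma\rho>1$, so it is at least $C_u-L_u\ge r_u=r_e$, by (4). ∎

**Theorem 5.6** *Non-preemptive data migration with arbitrary edge lengths and edge release times has a deterministic polynomial-time 4.45-approximation algorithm. The open shop problem $O|r_j|\sum w_jC_j$, with the number of machines part of the input, has a deterministic polynomial-time 4.1-approximation algorithm.*

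**Proof:** The algorithm of Figure 1 runs in polynomial time and gives disjoint intervals to adjacent edges. By Lemma 5.5 it respects all release times, so its schedule is feasible. By (7), every $u\in U$ completes by time $\rho C_u$. The cost is therefore at most $\rho\sum_{u\in U}w_uC_u$. Since (LP) is a relaxation, this is at most $\rho$ times the optimum. ∎
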